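# Maximally Expressive Graph Neural Controlled Differential Equations with $\sqrt n$ Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the expressivity of Graph Neural Controlled Differential Equations (GN-CDEs) on dynamic graphs with $n$ nodes. Qin, Walker, Lyons, Yan and Li showed that sufficiently many copies of their simplified model are maximally expressive. Their proof uses linear copies, one per signature term, so the number of copies grows without bound with the accuracy. We determine the optimal number for undirected graphs to within two: $\lceil\sqrt n\rceil$ linear copies are necessary, and $\lceil\sqrt n\rceil+2$ suffice for every target and accuracy. For directed graphs the optimal number is $\Theta(\sqrt n)$. These counts cannot be reached by reproducing the signature exactly, which takes order $n^2$ copies. With ReLU activations, two copies always suffice, and one suffices on graphs without self-loops.

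## 1 Introduction

Representation learning on dynamic graphs has to account for interactions that change continuously in time. GN-CDEs [1] do so by driving a controlled differential equation (CDE) with the path of adjacency matrices. This path has order $n^2$ channels, so the full vector field is too large to evaluate. It is replaced in [1] by a graph convolution with a learned fusion of the control.

The main guarantee for this replacement is [1, Theorem 5]: enough copies of the simplified model are as expressive as the full one. Its proof takes the identity as activation and reproduces the depth-$N$ signature with $n^2+n^4+\dots+n^{2N}$ copies. Assigning one copy to each channel and invoking the universality of linear CDEs lowers the count to order $n^2$. We know of no better upper bound, and of no lower bound.

In this article, we show that the correct order is $\sqrt n$. When $R$ copies share a state, each can write one vector using the time channel, and each can test the graph on all $R$ of these vectors. This gives $R^2$ tests, and $n$ tests are needed to detect every change of the graph. Longer products of the copies turn out to recover everything else. For undirected graphs with 400 nodes, the size of the synthetic networks in [1], the optimal number is 20, 21 or 22. One copy per channel would take 80,201.

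Our contributions are as follows.

- We prove that the optimal number of linear copies is $\sqrt n+O(1)$ for undirected graphs and $\Theta(\sqrt n)$ for directed graphs. Below the lower bound, there is a fixed target on which no hidden width improves on the zero predictor.
- We give an explicit simulation of any $D$-dimensional linear CDE on undirected graphs by $4\lceil\sqrt n\rceil$ copies. It is uniform in time, and its width $O(nD)$ does not depend on the accuracy.
- We prove that two ReLU copies are maximally expressive, and that one is enough without self-loops.
- We show that exact signature encoding needs one copy per channel, and that linear copies with separate states never suffice.

### 1.1 Related Works

**Dynamic Graph Models.** The closest result is [1, Theorem 5]. Berndt et al. [3] projected the fusion step of [1] onto permutation equivariant maps. Beddar-Wiesing et al. [4] characterized dynamic graph networks through Weisfeiler–Lehman tests. Neither work bounds the number of copies.

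**Controlled Differential Equations.** Universality of bilinear systems goes back to Fliess [5] and Sussmann [6], and Kidger et al. [2] proved it for Neural CDEs. Linear CDEs with dense transition matrices are universal, while diagonal ones are not [7]. Block-diagonal, sparse and Walsh–Hadamard structures are treated in [8], with path-to-path versions in [9]. These structures retain a separate transition matrix for each channel. Here, order $n^2$ channels share about $\sqrt n$ feature matrices.

**Borrowed Techniques.** We use reachable and observable spaces from bilinear realization theory [10], and a dimension count of the kind used for rank condensers [11]. We also use the boundedness of unitary path developments, as in [12], and the encoding of a finite set by pooled features, as in [13].

### 1.2 Paper organization and notations

Section 2 recalls the models. Section 3 states the results and compares them with two alternative constructions, and Section 4 concludes. The longer proofs are given in full in the appendices.

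Throughout, $n\ge2$ and $q=\lceil\sqrt n\rceil$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $g=\mathbf 1/\sqrt n$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The spaces of all, symmetric, and symmetric zero-diagonal real $n\times n$ matrices are $\mathrm{Mat}$, $\mathrm{Sym}$ and $\mathrm{Sym}_0$. Finally, $\Delta_k=\{0<t_1<\dots<t_k<T\}$.

## 2 Preliminary

### 2.1 Graph Neural Controlled Differential Equations

**Graph paths.** A weighted dynamic graph is an absolutely continuous path $A:[0,T]\to\mathcal S$, where $\mathcal S$ is a nonzero linear subspace of $\mathrm{Mat}$. Its time augmentation is $\hat A_t=[A_t,\ t\mathbf 1]$.

**Copies.** The fusion in [1, Appendix B] multiplies $\mathrm d\hat A_t/\mathrm dt$ by learned matrices on both sides. As a function of the velocity $x=\dot A_t$, a *copy* is therefore a map
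$$
M(x)=U(xV+gv^\top),\qquad U,V\in\mathrm{Mat},\quad v\in\mathbb R^n. \tag{1}
$$
Attaching a time stamp to every entry, $\hat A_t=[A_t,\ t\mathbf 1\mathbf 1^\top]$, gives the same maps. Every constant rank-one matrix $uv^\top$ is a copy, with $U=ug^\top$ and $V=0$.

**Simplified models.** As in the computation in [1, Appendix B], the vector fields of the copies are summed on a common state $Z_t\in\mathbb R^{n\times d}$. The *linear model* is
$$
\dot Z_t=\sum_{r=1}^R M_r(\dot A_t)\,Z_tW_r. \tag{2}
$$
With $\sigma=\mathrm{ReLU}$ and one hidden layer, the *ReLU model* is
$$
\dot Z_t=\sum_{r=1}^R\sigma\Big(M_r(\dot A_t)\,\sigma\big(M_r(\dot A_t)Z_tW_r\big)W_r'\Big). \tag{3}
$$
The output is $\ell(Z_T)$, where $\ell$ is a linear functional on $\mathbb R^{n\times d}$. The parameters are the copies, the width $d$, the matrices $W_r,W_r'\in\mathbb R^{d\times d}$, the initial state $Z_0$, and $\ell$.

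### 2.2 Signatures

The signature coordinates of $X_t=(t,A_t)$ are the constant $1$ and the integrals $\int_{\Delta_k}\dot X^{i_1}_{t_1}\cdots\dot X^{i_k}_{t_k}\,\mathrm d\mathbf t$. We use three standard facts [14, Chapter 7]. Each truncated signature solves a linear CDE. The coordinates span an algebra. They are continuous under uniform convergence of paths with uniformly bounded variation.

The coordinates include the moments $\int t^j\,\mathrm dA_t/j!$, so they separate paths with a common initial value. Let $K$ be a set of such paths that is compact in the uniform norm and has uniformly bounded variation. By Stone–Weierstrass, the span of the coordinates is dense in $C(K)$.

## 3 Methodology

### 3.1 Problem Setup

**Assumption 1 (Admissibility).** The paths in $K$ have a common initial value, $K$ is compact in the uniform norm, and there is $b<\infty$ such that $\|\dot A_t\|\le b$ almost everywhere for all $A\in K$.

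We call such sets *admissible* and write $\mathcal B=\{x\in\mathcal S:\|x\|\le b\}$. For a fixed initial graph, examples are all compact sets in the Lipschitz norm, and the linear or cubic interpolations of snapshots with weights in $[0,1]$ on a given grid.

**Definition 2.** A class of models is *maximally expressive* on $\mathcal S$ if its outputs are dense in $C(K)$ for every admissible $K$. We let $R(\mathcal S)$ be the least $R$ for which the linear model (2) is maximally expressive.

### 3.2 The Optimal Number of Copies

**Theorem 3 (Main theorem).** *For every $n\ge2$,*
$$
\begin{aligned}
\lceil\sqrt n\rceil&\le R(\mathrm{Sym})\le\lceil\sqrt n\rceil+2,\\
\lfloor\sqrt n\rfloor&\le R(\mathrm{Sym}_0)\le\lceil\sqrt n\rceil+2,\\
\lceil\sqrt n\rceil&\le R(\mathrm{Mat})\le18\lceil\sqrt n\rceil.
\end{aligned}
$$
*The copies in the upper bounds depend only on $n$ and $b$, and not on the target or the accuracy.*

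The proof has two ingredients. For the first, let $\kappa(\mathcal S)$ be the least dimension of a subspace of $\mathbb R^n$ on which no nonzero $x\in\mathcal S$ vanishes. This is the number of fixed matrix-vector products needed to identify a member of $\mathcal S$ (compare [15]).

**Theorem 4.** *There are an admissible set $K$ and a continuous $f:K\to\{-1,1\}$, depending only on $\mathcal S$ and $T$, such that every linear model with $R^2<\kappa(\mathcal S)$ satisfies*
$$\sup_{A\in K}|f(A)-\ell(Z_T)|\ge1.$$
*If the copies may also fuse the undifferentiated path $\hat A_t$, the same holds whenever $2R^2<\kappa(\mathcal S)$.*

*Proof.* With too few copies, some direction $x\in\mathcal S$ annihilates everything written by the time channel. The output then depends additively on the times of two excursions in that direction, and cannot compute their parity. Appendix A gives the full proof. ∎

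The second ingredient reduces maximal expressivity to a question about single matrices. For a word $w=r_1\cdots r_k$ in the indices of the copies, put
$$
M_w(x)=M_{r_k}(x)\cdots M_{r_1}(x),\qquad p_w(x)=g^\top M_w(x)g,
$$
with $M_w=I$ for the empty word.

**Theorem 5.** *Fix a family of copies that contains the constant copy $M_0=gg^\top$. Suppose that the polynomials $p_w$ separate the points of $\mathcal B$. Then the outputs of (2) with these copies are dense in $C(K)$ for every admissible $K$ with velocities in $\mathcal B$.*

*Proof.* Repeated use of $M_0$ measures the gaps between the other letters of a word. This lets us concentrate each subword $w$ at one instant, where it evaluates $p_w(\dot A_t)$. Linear combinations of the $p_w$ approximate every coordinate of the velocity, and this yields the signature. Appendix B gives the full proof. ∎

*Proof of Theorem 3.* Appendix C constructs families satisfying the hypothesis of Theorem 5, with at most $q+2$ copies for $\mathrm{Sym}$ and $18q$ copies for $\mathrm{Mat}$. The first family also serves $\mathrm{Sym}_0$.

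For the lower bounds we use Theorem 4. Every proper subspace of $\mathbb R^n$ is annihilated by some $aa^\top\ne0$, so $\kappa(\mathrm{Sym})=\kappa(\mathrm{Mat})=n$.

A subspace of codimension $c\ge\sqrt{2n}$ is annihilated by a space of symmetric matrices of dimension $c(c+1)/2>n$. This space contains a nonzero matrix with zero diagonal. Hence, for $n\ge3$,
$$\kappa(\mathrm{Sym}_0)>n-\sqrt{2n}\ge(\sqrt n-1)^2,$$
which gives $R(\mathrm{Sym}_0)\ge\lfloor\sqrt n\rfloor$. For $n=2$ this bound is trivial. ∎

### 3.3 Properties

*Width and whole trajectories.* Theorem 5 does not bound the width. On undirected graphs, a constant factor more copies gives an explicit width and removes the bound on the velocity.

**Theorem 6.** *There is a family of $4q$ copies, depending only on $n$, with the following property. Let $K$ be a set of paths in $\mathrm{Sym}$ that is either admissible or compact in the 1-variation norm $\|A_0\|+\int_0^T\|\dot A_t\|\,\mathrm dt$. Let $\xi_t\in\mathbb R^{1\times D}$ solve*
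$$
\dot\xi_t=\xi_tB(\dot A_t),\qquad B(x)=B_0+\sum_{i,j}x_{ij}B_{ij},
$$
*from a fixed $\xi_0$. For every $\varepsilon>0$, there are a model (2) with these copies and width $d=(2n+2q+1)D$, and a linear map $\ell$, such that*
$$\sup_{A\in K}\sup_{t\le T}|\ell(Z_t)-\xi_t|<\varepsilon.$$
*For admissible $K$, weights of size $O(1/\varepsilon)$ suffice.*

*Proof.* Fast unitary oscillations create, on average, the test vectors that the time channel cannot write directly. Appendix D gives the full proof. ∎

We may take $\xi$ to be a truncated signature, and the set in Theorem 4 is also compact in 1-variation. So the optimal number for undirected graphs remains $\Theta(\sqrt n)$ in the 1-variation topology used in [8, 9].

*Nonlinear activation.* The obstruction in Theorem 4 disappears for the ReLU model.

**Theorem 7.** *Let $K$ be admissible. Let $\xi_t\in\mathbb R^{1\times D}$ solve $\dot\xi_t=F(\xi_t,\dot A_t)$ from a fixed $\xi_0$, where $F(\xi,x)$ is affine in $x$ and, for each $x$, globally Lipschitz in $\xi$. Then linear readouts of (3) with $R=2$ approximate $\xi_t$ arbitrarily well, uniformly over $A\in K$ and $t\le T$. If all matrices in $\mathcal S$ have zero diagonal, then $R=1$ suffices.*

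*Proof.* The time channel pools the rows of the velocity with weights that identify the nodes. The second layer then evaluates $F$. Appendix E gives the full proof. ∎

Theorem 7 covers truncated signatures, so these models are maximally expressive. After appending $A_t$ to the state, it also covers every full GN-CDE with a Lipschitz vector field.

### 3.4 Comparison to Alternative Models

**① Exact signature encoding.** Let $m=\dim\mathcal S$. The copy $e_1e_1^\top$, together with $e_1e_i^\top xe_je_1^\top$ for $m$ independent entries $(i,j)$, runs any linear CDE in the first row of $Z$. So $m+1$ copies reproduce every truncated signature. For large depth, exact encoding cannot do better.

**Theorem 8.** *Suppose that linear readouts of one model (2) equal all level-$N$ signature coordinates, at all times and for all piecewise linear paths from a given initial value. Then $R\ge(m+1)n^{-2/N}$.*

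*Proof.* Follow velocity $x_j$ for time $\tau_j$, for $j=1,\dots,N$, and apply $\partial_{\tau_1}\cdots\partial_{\tau_N}$ at $\tau=0$. The signature gives $(1,x_1)\otimes\dots\otimes(1,x_N)$, whose coordinates are $(m+1)^N$ linearly independent functions of $(x_1,\dots,x_N)$. Each readout gives a linear combination of the $n^2R^N$ entries of the products $M_{r_N}(x_N)\cdots M_{r_1}(x_1)$. Thus $(m+1)^N\le n^2R^N$. ∎

**② Copies with separate states.** The copies in [1] are called independent, although the computation there couples them through one state. The coupling is necessary.

**Theorem 9.** *Finite sums of outputs of one-copy models (2) are not maximally expressive.*

*Proof.* Choose distinct $x_1,\dots,x_{2n}\in\mathcal S$. For a permutation $\pi$, let $A^\pi$ start at $0$ and have velocity $x_{\pi(j)}$ on the $j$-th of $2n$ equal intervals. The flow of a one-copy model over an interval with velocity $x_j$ is
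$$\Phi_j=\exp\big(\tfrac T{2n}M(x_j)\otimes W^\top\big).$$
This is an $n\times n$ matrix over the commutative ring $\mathbb R[W^\top]$. The Amitsur–Levitzki theorem [16] states that any $2n$ such matrices satisfy $\sum_\pi\operatorname{sgn}(\pi)\Phi_{\pi(2n)}\cdots\Phi_{\pi(1)}=0$. Every sum $o$ of outputs therefore satisfies $\sum_\pi\operatorname{sgn}(\pi)o(A^\pi)=0$. It has error at least $1$ for the target $A^\pi\mapsto\operatorname{sgn}(\pi)$. ∎

## 4 Conclusion

The linear simplified GN-CDE needs $\sqrt n+O(1)$ copies on undirected graphs and $\Theta(\sqrt n)$ on directed graphs, while the ReLU model needs at most two. We have not closed the gap of two copies for $\mathrm{Sym}$, or found the leading constant for directed graphs. The upper bounds in Theorems 3 and 7 assume bounded velocities, and Theorem 6 removes this assumption only for undirected graphs. As in the proof in [1], readouts act on the whole state. Row-wise readouts and permutation equivariant fusions are left for future work.

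# Supplementary Materials

**Table of Contents**

- Appendix A: The Lower Bound
- Appendix B: From Separation to Maximal Expressivity
- Appendix C: Separating Families of Copies
- Appendix D: Simulation with Fixed Width
- Appendix E: The ReLU Model

## Appendix A: The Lower Bound

We prove Theorem 4. Let $\psi_i$ be the symmetric tent function of height one on the $i$-th quarter of $[0,T]$. Define
$$
K=\big\{(\psi_i+\psi_j)x:\ i\in\{1,2\},\ j\in\{3,4\},\ x\in\mathcal S,\ \|x\|=1\big\},\qquad f=(-1)^{i+j}.
$$
The four choices of $(i,j)$ give disjoint compact sets. So $K$ is admissible and $f$ is continuous.

We treat both assertions together by allowing the fused matrices
$$
U_r\big(\dot A_tV_r+gv_r^\top+A_tV_r'+t\,gv_r'^\top\big).
$$
Model (2) is the case $V_r'=0$, $v_r'=0$. Let $N=\operatorname{span}\{U_1g,\dots,U_Rg\}$. The space $\sum_r(V_rN+V_r'N)$ has dimension at most $2R^2$, and at most $R^2$ for (2). By hypothesis, some $x\in\mathcal S$ with $\|x\|=1$ vanishes on it.

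Along $A_t=\phi(t)x$, the model reads $\dot Z=\mathcal D_tZ+\mathcal C_tZ$, where
$$
\mathcal D_tZ=\sum_rU_rx\big(\dot\phi(t)V_r+\phi(t)V_r'\big)ZW_r,\qquad
\mathcal C_tZ=\sum_rU_rg\,(v_r+tv_r')^\top ZW_r.
$$
Define $Y$ and $X$ by
$$\dot Y=\mathcal D_tY,\quad Y_0=Z_0,\qquad\qquad\dot X=\mathcal C_t(X+Y),\quad X_0=0.$$
The columns of $X$ lie in $N$, so $\mathcal D_tX=0$. By uniqueness, $Z=X+Y$. Since $\mathcal C_t$ does not involve $\phi$, the state $Z_T$ is a linear function of the trajectory $Y$, and this function does not depend on $\phi$.

Write $Y^{ij}$ for the trajectory with $\phi=\psi_i+\psi_j$. It is constant outside the two tents. On $[0,T/2]$ it depends only on $i$. Its value at $T/2$ is the same for $i=1,2$, because the tents are translates of each other. Hence on $[T/2,T]$ it depends only on $j$.

It follows that $\sum_{i,j}(-1)^{i+j}Y^{ij}_t=0$ for all $t$, and so $\sum_{i,j}(-1)^{i+j}\ell(Z^{ij}_T)=0$. The same signed sum for $f$ equals $4$. One of the four errors is therefore at least $1$. ∎

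## Appendix B: From Separation to Maximal Expressivity

We prove Theorem 5. Set $\dot A_t=0$ where the derivative does not exist and outside $(0,T)$. Then $(A,t)\mapsto\dot A_t$ is Borel, with values in $\mathcal B$. For $w=r_1\cdots r_k$, define
$$
p_w(x_1,\dots,x_k)=g^\top M_{r_k}(x_k)\cdots M_{r_1}(x_1)g,\qquad
I_w(A)=\int_{\Delta_k}p_w(\dot A_{t_1},\dots,\dot A_{t_k})\,\mathrm d\mathbf t,
$$
with $I_\emptyset=1$. Each $I_w$ is a linear combination of signature coordinates, so it is continuous on $K$.

**Step 1: every finite linear combination of the $I_w$ is an output.** Index the columns $z_w$ of $Z$ by all words up to a given length. Choose the $W_r$ so that $\dot z_\emptyset=0$ and $\dot z_{wr}=M_r(\dot A_t)z_w$. Start with $z_\emptyset=g$ and all other columns zero. Then $g^\top z_w(T)=I_w(A)$.

By the Hahn–Banach and Riesz theorems, it remains to show that a finite signed measure $\mu$ on $K$ that annihilates every $I_w$ is zero.

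**Step 2: prescribing the gaps.** Fix nonempty words $w_1,\dots,w_m$ of total length $k$. Split $\mathbf t\in\Delta_k$ into consecutive groups $\mathbf t^1,\dots,\mathbf t^m$ of the corresponding lengths, and put
$$
\Theta_A(\mathbf t)=\prod_{j=1}^mp_{w_j}\big((\dot A_t)_{t\in\mathbf t^j}\big),\qquad
\Theta(\mathbf t)=\int_K\Theta_A(\mathbf t)\,\mathrm d\mu(A).
$$
These functions are uniformly bounded. Let $\gamma=(\gamma_0,\dots,\gamma_m)$ be the gaps
$$
\gamma_0=\min\mathbf t^1,\qquad\gamma_j=\min\mathbf t^{j+1}-\max\mathbf t^j\quad(0<j<m),\qquad\gamma_m=T-\max\mathbf t^m.
$$
Take integers $a_0,\dots,a_m\ge1$ and the word $w=0^{a_0}w_10^{a_1}\cdots w_m0^{a_m}$. Since $M_0=gg^\top$, the integrand of $I_w$ factors at each inserted $0$. Integrating out the times of these letters gives
$$
I_w(A)=\int_{\Delta_k}\Theta_A(\mathbf t)\prod_{j=0}^m\frac{\gamma_j^{a_j}}{a_j!}\,\mathrm d\mathbf t.
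$$
Let $\nu$ be the image of the signed measure $\Theta(\mathbf t)\,\mathrm d\mathbf t$ under $\gamma$. By Fubini's theorem, all moments of the compactly supported measure $\gamma_0\cdots\gamma_m\,\mathrm d\nu$ vanish. This measure is therefore zero. All gaps are positive on $\Delta_k$, so $\nu=0$. In particular, for every $\delta>0$,
$$
\int_K\int_{\Omega_\delta}\Theta_A(\mathbf t)\,\mathrm d\mathbf t\,\mathrm d\mu(A)=0,\qquad
\Omega_\delta=\Big\{\mathbf t\in\Delta_k:\sum_j\gamma_j>T-\delta\Big\}. \tag{4}
$$

**Step 3: collapsing the groups.** For $\varphi_1,\dots,\varphi_m\in C(\mathcal B)$, put
$$
J_A(\varphi_1,\dots,\varphi_m)=\int_{\Delta_m}\prod_j\varphi_j(\dot A_{\tau_j})\,\mathrm d\tau.
$$
This is a bounded Borel function of $A$. We claim that
$$
\int_KJ_A(p_{w_1},\dots,p_{w_m})\,\mathrm d\mu(A)=0. \tag{5}
$$
If $k=m$, this is (4). Otherwise, note that $\Omega_\delta$ is the set where the diameters of the groups sum to less than $\delta$. Let $\tau_j=\min\mathbf t^j$, and write the other times in group $j$ as $\tau_j+\delta\theta_{ji}$. The Jacobian is $\delta^{k-m}$. The vector $\theta$ ranges over a polytope $\Sigma\subset(0,1)^{k-m}$ that has positive volume and does not depend on $\delta$. For each $\theta$, the vector $\tau$ ranges over $\Delta_m$ minus a set of measure $O(\delta)$.

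Polynomials are Lipschitz on bounded sets. Hence, for a constant $c$,
$$
\left|\frac{\int_{\Omega_\delta}\Theta_A\,\mathrm d\mathbf t}{\delta^{k-m}\operatorname{vol}\Sigma}-J_A(p_{w_1},\dots,p_{w_m})\right|
\le c\,\delta+c\sup_{0\le h\le\delta}\int_0^T\|\dot A_{t+h}-\dot A_t\|\,\mathrm dt.
$$
For each $A$, the right side tends to zero as $\delta\to0$, by continuity of translation in $L^1$. It is also uniformly bounded. Dominated convergence in (4) proves (5).

**Step 4: recovering the signature.** As functions on $\mathcal B$, we have $p_0=1$ and $p_wp_{w'}=p_{w0w'}$. So the $p_w$ with $w$ nonempty span a unital algebra. It separates points by hypothesis, and is therefore dense in $C(\mathcal B)$.

The map $J_A$ is multilinear and bounded by $T^m\prod_j\|\varphi_j\|_\infty$. Thus (5) extends to all continuous $\varphi_j$. Taking each $\varphi_j$ to be $1$ or a matrix entry shows that $\mu$ annihilates every signature coordinate of positive level. It also annihilates $I_\emptyset=1$. By Section 2.2, $\mu=0$. ∎

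## Appendix C: Separating Families of Copies

Suppose that $x,y\in\mathcal B$ satisfy $p_w(x)=p_w(y)$ for all words, and put $z=x-y$. For each family below, we must show that $z=0$. Define two subspaces of $\mathbb R^n\oplus\mathbb R^n$:
$$
\mathcal R=\operatorname{span}_w\big(M_w(x)g,\ M_w(y)g\big),\qquad
\mathcal O=\operatorname{span}_w\big(M_w(x)^\top g,\ M_w(y)^\top g\big).
$$
Both contain $(g,g)$. The space $\mathcal R$ is invariant under each $M_r(x)\oplus M_r(y)$, and $\mathcal O$ is invariant under the transposes. Concatenating words gives
$$
o^\top p=o'^\top p'\qquad\text{for all }(o,o')\in\mathcal O,\ (p,p')\in\mathcal R. \tag{6}
$$

### C.1 Undirected Graphs

Let $k$ be the least positive integer with $k^2+k+1\ge n$. Then $k\le q$ and $k\le n-1$. Choose orthonormal vectors $g,u_1,\dots,u_k$, with span $E$. Let $P$ and $\Pi$ be the orthogonal projections onto $E$ and $H=E^\perp$.

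Since $\dim H\le k^2$, there are vectors $a_{rs}\in H$, for $1\le r,s\le k$, that span $H$ and have norm at most one. Fix $\beta>2kb$. For $r=1,\dots,k$, define the copy $M_r$ by (1) with
$$
\Lambda_r=\sum_sa_{rs}u_s^\top,\qquad U_r=I+\Lambda_r^\top+u_rg^\top,\qquad V_r=\Pi+\Lambda_r,\qquad v_r=g+\beta u_r.
$$
Together with $M_0=gg^\top$ and $M_*(x)=x$, this makes $k+2$ copies. Let $x$ and $y$ be symmetric.

**Step 1: $(e,e)\in\mathcal R$ for all $e\in E$.** We have $V_rg=0$ and $v_r^\top g=1$. Hence $M_r(x)g=M_r(y)g=g+u_r$.

**Step 2: $(e,e)\in\mathcal O$ for all $e\in E$.** Since $U_r^\top g=g$,
$$
f_r(x):=M_r(x)^\top g-M_*(x)^\top g-g=\beta u_r+(\Lambda_r^\top-P)xg\in E.
$$
The pair $(f_r(x),f_r(y))$ belongs to $\mathcal O$. By Step 1 and (6), its two components are equal. Moreover,
$$u_s^\top f_r(x)=\beta\delta_{rs}+(a_{rs}-u_s)^\top xg.$$
The last term is at most $2b$ in absolute value, so this $k\times k$ matrix is invertible. Thus $g,f_1(x),\dots,f_k(x)$ span $E$, which proves the claim.

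By Steps 1 and 2 and (6), every pair $(p,p')$ in $\mathcal R$ or in $\mathcal O$ satisfies $Pp=Pp'$. Subtracting $(Pp,Pp)$ shows that both spaces are invariant under $\Pi\oplus\Pi$.

**Step 3: the blocks $h=\Pi x\Pi$ and $h'=\Pi y\Pi$ agree.** We use the identities
$$\Pi U_r=\Pi,\qquad V_ru_s=a_{rs},\qquad\Pi V_r^\top=\Pi,\qquad U_r^\top u_s=u_s+a_{rs}+\delta_{rs}g.$$
Together with $\Pi g=\Pi v_r=0$, they give
$$
\Pi M_r(x)u_s=ha_{rs},\qquad
\Pi M_r(x)^\top u_s-\Pi M_*(x)^\top(u_s+\delta_{rs}g)=ha_{rs},
$$
and likewise for $y$. Therefore $(ha,h'a)\in\mathcal R\cap\mathcal O$ for every $a\in H$.

Applying $M_*$ and then (6) gives $a^\top h^3\tilde a=a^\top h'^3\tilde a$ for all $a,\tilde a\in H$. So $h^3=h'^3$. A real symmetric matrix has a unique real symmetric cube root, and hence $h=h'$.

**Step 4: the remaining blocks agree.** Applying $M_*$ to $(e,e)$, for $e\in E$, gives $PzP=0$. Applying $M_r$ to $(u_s,u_s)$ gives $PU_rza_{rs}=0$.

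By Step 3, $za_{rs}\in E$. On $E$, the matrix $U_r$ acts as $I+u_rg^\top$, which is a bijection of $E$. Hence $za_{rs}=0$ for all $r,s$, that is, $z\Pi=0$. By symmetry $\Pi z=0$, and so $z=PzP=0$. ∎

### C.2 Directed Graphs

Choose orthonormal vectors $u_1=g,u_2,\dots,u_q$, and now let $E$ denote their span. Since $n\le q^2$, there are an injection $i\mapsto(r(i),s(i))$ from $\{1,\dots,n\}$ to $\{1,\dots,q\}^2$ and matrices $L_1,\dots,L_q$ with $L_{r(i)}u_{s(i)}=e_i$. The *basic family* consists of the $4q$ copies
$$
u_su_1^\top,\qquad u_1u_s^\top,\qquad xL_r,\qquad L_r^\top x,\qquad x\qquad\qquad(1\le r,s\le q), \tag{7}
$$
where $u_1u_1^\top=M_0$ is counted once. We add the $14q$ copies $\Gamma_sx\Gamma_s'$ provided by the following lemma.

**Lemma 10.** *There are matrices $\Gamma_s,\Gamma_s'$, for $1\le s\le14q$, with the following property. Let $X\in\mathrm{Mat}$ have rank $\zeta$, and let $\mathcal P,\mathcal Q\subseteq\mathbb R^n$ be subspaces. Suppose that either*

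*(i) $1\le\zeta\le4q$ and $\mathcal P=\mathcal Q=E$, or*

*(ii) $\zeta\ge q$ and $\dim\mathcal P,\dim\mathcal Q\ge\max(q,\zeta/4)$.*

*Then $o^\top\Gamma_sX\Gamma_s'p\ne0$ for some $s$, some $o\in\mathcal Q$ and some $p\in\mathcal P$.*

*Proof.* Fix $X$ and two $n\times l$ matrices $P,Q$ of rank $l$. Factor $X=X_1X_2$ through $\mathbb R^\zeta$. The linear map
$$(\Gamma,\Gamma')\mapsto(\alpha,\alpha')=(Q^\top\Gamma X_1,\ X_2\Gamma'P)$$
is onto $\mathbb R^{l\times\zeta}\times\mathbb R^{\zeta\times l}$. Put $\mu=\min(l,\zeta)$. The pairs with $\operatorname{rank}\alpha=j$ and $\alpha\alpha'=0$ have codimension
$$
(l-j)(\zeta-j)+jl=(l-j)\zeta+j^2\ge l\mu-j(\mu-j)\ge\tfrac34l\mu.
$$
So the tuples $(\Gamma_s,\Gamma_s')_s$ for which all $14q$ products $Q^\top\Gamma_sX\Gamma_s'P$ vanish have codimension at least $\frac{21}2ql\mu$. These sets are the fibres of a semialgebraic set. Their union over a semialgebraic family of triples $(X,P,Q)$ has positive codimension whenever that family has dimension less than $\frac{21}2ql\mu$.

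In case (i), take $l=q$ and fix $P=Q$ with range $E$. The matrices $X$ form a family of dimension at most $2n\zeta$. Since $\mu\ge\zeta/4$, we have $\frac{21}2ql\mu\ge\frac{21}8n\zeta>2n\zeta$.

In case (ii), it suffices to treat subspaces of dimension $l=\max(q,\lceil\zeta/4\rceil)$. Then $l\le\zeta\le4l$, so the triples form a family of dimension at most $2n\zeta+2nl\le10nl$. Since $\mu=l\ge q$, we have $\frac{21}2ql\mu\ge\frac{21}2nl>10nl$.

There are finitely many values of $\zeta$. Hence some tuple avoids all these exceptional sets. ∎

We now prove that $z=0$. The first two types of copies in (7) give $(e,e)\in\mathcal R\cap\mathcal O$ for $e\in E$. The next two then give $(xa,ya)\in\mathcal R$ and $(x^\top a,y^\top a)\in\mathcal O$ for all $a\in\mathbb R^n$. Applying an added copy and (6), we obtain
$$
N_s:=x\Gamma_sx\Gamma_s'x=y\Gamma_sy\Gamma_s'y.
$$
Let $\mathcal P=\{p:(p,p)\in\mathcal R\}$ and $\mathcal Q=\{o:(o,o)\in\mathcal O\}$. Both contain $E$. Applying an added copy and then the copy $x$ to $(xa,ya)$ shows that $\operatorname{ran}N_s\subseteq\mathcal P$. Applying their transposes to $(x^\top a,y^\top a)$ shows that $\operatorname{ran}N_s^\top\subseteq\mathcal Q$. By (6),
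$$
o^\top\Gamma_sz\Gamma_s'p=0\qquad\text{for all }s,\ o\in\mathcal Q,\ p\in\mathcal P. \tag{8}
$$

Suppose that $z\ne0$. By (8) and Lemma 10(i), $\zeta=\operatorname{rank}z>4q$. Exchanging $x$ and $y$ if necessary, we may assume that $\rho=\operatorname{rank}x\ge\zeta/2>2q$.

If $\dim\mathcal P<\rho/2$, then $x^\top\mathcal P^\perp$ has dimension greater than $\rho/2\ge\max(q,\rho/4)$. Since $\operatorname{ran}N_s\subseteq\mathcal P$, we have $o^\top\Gamma_sx\Gamma_s'p=0$ for all $s$, all $o\in x^\top\mathcal P^\perp$ and all $p\in\operatorname{ran}x$. This contradicts Lemma 10(ii) for $X=x$. Hence $\dim\mathcal P\ge\rho/2$. The same argument with $o\in\operatorname{ran}x^\top$ and $p\in x\mathcal Q^\perp$ gives $\dim\mathcal Q\ge\rho/2$.

Both dimensions are therefore at least $\zeta/4>q$. Now (8) contradicts Lemma 10(ii) for $X=z$. Hence $z=0$. ∎

## Appendix D: Simulation with Fixed Width

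We prove Theorem 6 using the basic family (7). The state consists of complex $n\times D$ blocks $Y_1,\dots,Y_n$ and real $n\times D$ blocks $G_1,\dots,G_q,\Theta,H_1,\dots,H_q$. Its real width is $(2n+2q+1)D$. For $\lambda\ge1$, let
$$
\begin{aligned}
\dot Y_j&=\mathrm i\lambda\big(\dot AY_j+\dot AL_{r(j)}H_{s(j)}\big), & Y_j(0)&=-e_j\xi_0,\\
\dot G_s&=\delta_{s1}u_1u_1^\top H_1B_0-\sum_{i:\,s(i)=s}\ \sum_jL_{r(i)}^\top\dot A(\operatorname{Re}Y_j)B_{ij}, & G_s(0)&=\delta_{s1}u_1\xi_0,\\
\dot\Theta&=\lambda\Big(\sum_su_1u_s^\top G_s-u_1u_1^\top\Theta\Big), & \Theta(0)&=u_1\xi_0,\\
\dot H_s&=\lambda\,u_su_1^\top(\Theta-H_1), & H_s(0)&=u_s\xi_0.
\end{aligned}
$$
After separating real and imaginary parts, each term is a copy from (7), times a block, times a constant matrix. So the system has the form (2). We take the readout $\chi=\sum_su_s^\top G_s$.

The solution satisfies $\Theta=u_1\theta$ and $H_s=u_s\eta$, where $\dot\theta=\lambda(\chi-\theta)$ and $\dot\eta=\lambda(\theta-\eta)$. Setting $\chi_t=\xi_0$ for $t<0$, we obtain
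$$
\eta_t=\int_0^\infty se^{-s}\chi_{t-s/\lambda}\,\mathrm ds, \tag{9}
$$
$$
\dot Y_j=\mathrm i\lambda\dot A(Y_j+e_j\eta),\qquad
\dot\chi=\eta B_0-\sum_{i,j}e_i^\top\dot A(\operatorname{Re}Y_j)B_{ij}. \tag{10}
$$
Below, $c$ and the implied constants are independent of $\lambda$, $t$ and $A\in K$.

**Uniform bounds.** Let $v(t)=\int_0^t|\dot\chi|$. By (9), $\int_0^t|\dot\eta|\le v(t)$. The matrix $\Psi_j=Y_j+e_j\eta$ satisfies
$$\dot\Psi_j=\mathrm i\lambda\dot A\Psi_j+e_j\dot\eta,\qquad\Psi_j(0)=0.$$
Since $\dot A$ is real symmetric, the homogeneous flow is unitary. Thus $|\Psi_j(t)|\le v(t)$, and both $|\eta_t|$ and $|Y_j(t)|$ are at most $|\xi_0|+2v(t)$.

By (10), $\dot v\le c(1+\|\dot A\|)(1+v)$. The variation of $A$ is bounded on $K$, so Grönwall's inequality bounds $v$, $\eta$ and all $Y_j$ by a constant $c$.

**Convergence.** The imaginary part of the first equation in (10) gives
$$\dot A\operatorname{Re}Y_j=\lambda^{-1}\operatorname{Im}\dot Y_j-\dot Ae_j\eta.$$
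We substitute this in the second equation and integrate. Since the $Y_j$ are bounded,
$$
\chi_t=\xi_0+\int_0^t\eta_sB(\dot A_s)\,\mathrm ds+O(1/\lambda). \tag{11}
$$
Let $\omega(h)$ be the supremum of $\int_I(1+\|\dot A_t\|)\,\mathrm dt$ over $A\in K$ and intervals $I\subseteq[0,T]$ of length at most $h$. This function is bounded. For admissible $K$, we have $\omega(h)\le(1+b)h$. For $K$ compact in 1-variation, the derivatives form a compact subset of $L^1$ and are uniformly integrable, so again $\omega(h)\to0$ as $h\to0$.

By (11), $|\chi_t-\chi_{t-h}|\le c(\omega(h)+1/\lambda)$. By (9),
$$
|\eta_t-\chi_t|\le c\,\varepsilon_\lambda,\qquad
\varepsilon_\lambda=\frac1\lambda+\int_0^\infty se^{-s}\omega(s/\lambda)\,\mathrm ds,
$$
and $\varepsilon_\lambda\to0$ as $\lambda\to\infty$. Replacing $\eta$ by $\chi$ in (11) and applying Grönwall's inequality gives $|\chi_t-\xi_t|\le c\,\varepsilon_\lambda$. The weights are $O(\lambda)$, and $\varepsilon_\lambda=O(1/\lambda)$ for admissible $K$. ∎

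## Appendix E: The ReLU Model

We prove Theorem 7. Let $v_1$ be the probability vector proportional to $(2,4,\dots,2^n)$, and let $v_2$ be its reversal. Each has distinct subset sums. Put $V_r=I-\mathbf 1v_r^\top$, so that
$$V_r^2=V_r,\qquad V_r\mathbf 1=0,\qquad\operatorname{ran}V_r=v_r^\perp.$$

**Step 1: splitting the vector field.** We claim that there are continuous maps $F_r$ with
$$
F(\xi,x)=\sum_{r=1}^RF_r(\xi,xV_r)\qquad(x\in\mathcal S).
$$
If $xV_1=0$, then $x=(x\mathbf 1)v_1^\top$, and a zero diagonal forces $x=0$. So in the zero-diagonal case the linear map $x\mapsto xV_1$ is injective on $\mathcal S$, and the claim holds with $R=1$.

In general, $v_1^\perp+v_2^\perp=\mathbb R^n$, so $V_1T_1+V_2T_2=I$ for some matrices $T_1,T_2$. Since $F$ is affine in $x$, we may take $F_1(\xi,y)=F(\xi,yT_1)$ and $F_2(\xi,y)=F(\xi,yT_2)-F(\xi,0)$.

**Step 2: approximation by pooled features.** Write $y_i$ for the rows of $y\in\mathrm{Mat}$. Let $\mathcal V_r$ be the span of $1$, the coordinates of $\xi$, and the functions
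$$\sum_i(v_r)_i\,\sigma(y_iw+a),\qquad w\in\mathbb R^n,\ a\in\mathbb R.$$
The functions $p\mapsto\sigma(pw+a)$ span a dense subspace of the continuous functions on any compact set [17]. Hence the pooled features determine the measure $\sum_i(v_r)_i\delta_{y_i}$. The mass of each atom identifies the set of rows located there, so this measure determines $y$. Thus $\mathcal V_r$ separates the points $(\xi,y)$.

The functions $e^\varphi$ with $\varphi\in\mathcal V_r$ span a unital separating algebra, which is dense on compact sets. Approximating the exponential by piecewise linear functions shows that the span of the $\sigma(\varphi)$ is dense as well.

Fix a closed ball that contains all target trajectories with margin one. For $\xi$ in this ball and $x\in\mathcal B$, we can therefore approximate $F$ uniformly by
$$
\tilde F(\xi,x)=\sum_{r,j}\sigma\big(\varphi_{rj}(\xi,xV_r)\big)c_{rj},\qquad\varphi_{rj}\in\mathcal V_r,\quad c_{rj}\in\mathbb R^{1\times D}.
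$$
Let $\tilde\xi$ solve the equation with vector field $\tilde F$ from $\xi_0$. Apply Grönwall's inequality with the Lipschitz constant of $F$. For a sufficiently good approximation, $\tilde\xi$ stays in the ball and is as close to $\xi$ as we wish, uniformly in $A$ and $t$.

**Step 3: realization.** For $0<\delta\le1$, take
$$
M_r(x)=\delta xV_r+\mathbf 1v_r^\top,\qquad Z=[\delta^{-1}V_1,\dots,\delta^{-1}V_R,\ \mathbf 1,\ N].
$$
Here $N$ has one column for each pair $(r,j)$ and starts at zero. The other blocks are kept constant by zero columns of the $W_r'$. We pad $Z$ with zero columns so that the hidden layer fits in the same width. Then
$$
M_r(x)\,\delta^{-1}V_r=xV_r,\qquad M_r(x)\mathbf 1=\mathbf 1,\qquad M_r(x)N=\mathbf 1v_r^\top N+\delta xV_rN.
$$
Let $W_r$ read only these three blocks. With $W_r,W_r'$ independent of $\delta$, equation (3) becomes $\dot N=\Phi_\delta(N,\dot A)$. The map $\Phi_\delta$ extends continuously to $\delta=0$. It is Lipschitz in $N$, uniformly over $\delta\in[0,1]$ and $x\in\mathcal B$.

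At $\delta=0$, all rows of $N$ equal one row vector $\nu$. Put $\xi'=\xi_0+\sum_{r,j}\nu_{rj}c_{rj}$. Choose $W_r$ so that the hidden layer at node $i$ contains $1$, $\sigma(\pm\xi')$, and the finitely many features $\sigma((xV_r)_iw+a)$ used in Step 2. The second multiplication by $M_r$ pools these with the weights $v_r$. Choose $W_r'$ to form $\varphi_{rj}(\xi',xV_r)$ in column $(r,j)$ of $N$, and zero elsewhere. Then $\dot\xi'=\tilde F(\xi',\dot A)$, so $\xi'=\tilde\xi$.

By Grönwall's inequality, $N$ converges to this solution as $\delta\to0$, uniformly in $A$ and $t$. Hence $\xi_0+\sum_{r,j}(v_1^\top N)_{rj}c_{rj}$ converges uniformly to $\tilde\xi$. This is a linear readout of $Z$, because $Z$ contains the column $\mathbf 1$. ∎
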